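# A note on the step lengths of the mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly convex profile, the step lengths of the mean shift are square summable, and the iterates converge if the density estimate has finitely many critical points. We show that no exponent below 2 is valid in all dimensions. For every $\alpha>1/2$ and every finite $r$, we construct a finite sample, in a dimension depending on $\alpha$ and $r$, and a strictly convex $C^r$ profile. The estimate has exactly one critical point, yet from every sample the $j$th step is at least $j^{-\alpha}$ for all large $j$. For $C^\infty$ profiles in any dimension $m\ge4$, a positive nonincreasing sequence can be such a lower bound if and only if it is $p$-summable for every $p>1$. In particular, a convergent mean shift path can have infinite length.

*Keywords:* Mean shift; Convergence; Step length; Lower bound

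## 1. Introduction

The mean shift, due to Fukunaga and Hostetler [1], seeks a mode of a kernel density estimate by repeatedly replacing a point with a weighted mean of the samples. It became a standard tool for clustering and segmentation through Refs. [2,3]. Let $\{y_j\}$ be its iterates, and let

$$s_j=\|y_{j+1}-y_j\|.$$

Li, Hu and Wu [4] pointed out that some early convergence proofs inferred convergence from $s_j\to0$. They refuted this inference with the partial sums of the harmonic series. They then proved convergence, with sample-dependent weights and bandwidth matrices, when the estimate has finitely many critical points. Their argument is topological, and the only size information it gives is $\sum s_j^2<\infty$.

More is known for special kernels. The Epanechnikov mean shift stops after finitely many steps [5]. Yamasaki and Tanaka [6] proved $\sum s_j<\infty$ when the estimate has a Lipschitz gradient and the Łojasiewicz property, which covers the Gaussian and biweight kernels. For the general kernels of Ref. [4], two questions remain:

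1. Can steps as long as those of the harmonic series occur in an actual mean shift sequence, under the hypothesis that guarantees convergence?
2. Can the exponent 2 be lowered under that hypothesis, and does smoothness of the kernel help?

Related examples are known for gradient methods on general objectives. The "Mexican hat" trajectories [7,8] have infinite length, but they accumulate on a circle of critical points. Cartis, Gould and Toint [9] obtained steps close to $j^{-1/2}$, but their iterates escape to infinity. Here the iterates must converge, and the objective must be a finite sum of translates of one radial kernel with a convex profile.

We answer both questions. Section 2 fixes the notation. Section 3 states the results and proves the upper bounds. The counter examples are constructed in Section 4, and Section 5 discusses what remains open.

## 2. Preliminaries

**Definition 1.** A function $k:[0,\infty)\to(0,\infty)$ is called a *convex kernel* if it is $C^1$, decreasing and strictly convex, and $\int_{\mathbb R^m}k(\|x\|^2)\,dx<\infty$. We write $g=-k'$, which is positive.

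Take samples $x_1,\dots,x_n\in\mathbb R^m$, weights $w_i>0$, positive definite matrices $H_i$ and normalizing constants $\gamma_i>0$. The density estimate of Ref. [4] is

$$f(x)=\sum_{i=1}^n w_i\gamma_i\,k(\|x-x_i\|_{H_i}^2),\qquad \|v\|_H^2=v^THv .$$

With $L_i(x)=2w_i\gamma_i\,g(\|x-x_i\|^2_{H_i})H_i$ and $L=\sum_iL_i$, the mean shift is

$$y_{j+1}=L(y_j)^{-1}\sum_{i=1}^nL_i(y_j)x_i=y_j+L(y_j)^{-1}\nabla f(y_j).$$

Theorem 2 of Ref. [4] states that $\{y_j\}$ converges if $f$ has finitely many critical points on the compact set $S_0=\{x: f(x)\ge f(y_1)\}$.

We call the estimate *standard* if $w_i=1/n$ and $H_i=I$. Its critical points then lie in the convex hull of the samples.

**Remark 1.** The tangent inequality for $k$ gives

$$f(x)-f(y)\ge\nabla f(y)^T(x-y)-\tfrac12(x-y)^TL(y)(x-y).$$

Hence $f\ge f(y_j)$ on the whole segment $[y_j,y_{j+1}]$, and

$$f(y_{j+1})-f(y_j)\ge C^{-1}s_j^2,\qquad C^{-1}s_j\le\|\nabla f(y_j)\|\le Cs_j. \tag{1}$$

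The constant depends only on upper and lower bounds for the eigenvalues of $L(y_j)$. Such bounds exist because $S_0$ is compact.

## 3. Step lengths

**Definition 2.** Let $2\le r\le\infty$. A positive sequence $\{\varepsilon_j\}$ is *$(m,r)$-attainable* if some finite sample set in $\mathbb R^m$ has the following property. For every Borel probability measure $\mu$ on $\mathbb R^m$ and every $\theta>0$, there are a convex kernel $k\in C^r$ and an open set $O$ such that:

1. the standard estimate has exactly one critical point in $\mathbb R^m$;
2. $O$ contains all the samples, and $\mu(O)>1-\theta$;
3. for every $y_1\in O$, we have $s_j\ge\varepsilon_j$ for all sufficiently large $j$.

The results are the following three theorems.

**Theorem 1.** For any convex kernel, weights, bandwidth matrices and starting point, $\sum s_j^2<\infty$. If $k\in C^r$ for an integer $r\ge2$, then also

$$\sum_j s_j^p<\infty\qquad\text{for every } p>1+\frac{m-1}{r-1}.$$

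**Theorem 2.** Let $m\ge4$ and $r\ge2$ be integers, and let $d=\lfloor (m-1)/3\rfloor$. Then $\{j^{-\alpha}\}$ is $(m,r)$-attainable for every

$$\alpha>\frac{d+2r-2}{2d+2r-2}.$$

**Theorem 3.** Let $m\ge4$. A positive nonincreasing sequence $\{\varepsilon_j\}$ is $(m,\infty)$-attainable if and only if $\sum\varepsilon_j^p<\infty$ for every $p>1$.

Some comments precede the proofs.

**Remark 2.** In Theorems 2 and 3, every mean shift sequence converges to the unique mode, by Ref. [4]. Taking $\varepsilon_j=1/j$ in Theorem 3 answers the first question of Section 1 affirmatively.

**Remark 3.** For fixed $r$, the threshold in Theorem 2 tends to $1/2$ as $m\to\infty$. So no finite smoothness assumption lowers the exponent 2 in all dimensions. The rule "stop when $s_j\le\varepsilon$" always ends after $O(\varepsilon^{-2})$ iterations. For each $p<2$, one fixed unimodal example needs at least $\varepsilon^{-p}$ iterations for all small $\varepsilon$.

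**Remark 4.** Let $p^*(m,r)$ be the infimum of the exponents $p$ for which $\sum s_j^p<\infty$ always holds for $C^r$ convex kernels in $\mathbb R^m$. For $m\ge4$ we have $d\ge(m-1)/5$, so Theorems 1 and 2 give

$$\frac1{11}\min\Big\{1,\frac{m-1}{r-1}\Big\}\le p^*(m,r)-1\le\min\Big\{1,\frac{m-1}{r-1}\Big\}.$$

**Remark 5.** The second part of Theorem 1 is an application of Yomdin's quantitative Sard theory [10,11]. The examples force a long path by a chain of oscillating constraints. That idea comes from Nesterov's Chebyshev–Rosenbrock function, analysed by Jarre [12]. The work here is to repeat it at infinitely many scales, inside a kernel density estimate, without creating a second critical point.

**Proof of Theorem 1.** The first claim follows by summing (1).

For the second, we use the following result [10,11]. Let $Q$ be a polynomial of degree less than $r$ on a ball of radius $\ell$ in $\mathbb R^m$. Then its values at the points where $\|\nabla Q\|\le\varepsilon$ can be covered by $N(m,r)$ intervals of length $\varepsilon\ell$.

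Let $0<\varepsilon<1$ and $\ell=\varepsilon^{1/(r-1)}\ge\varepsilon$. Cover $S_0$ by $O(\ell^{-m})$ balls of radius $\ell$. On each ball, the Taylor polynomial of degree $r-1$ approximates $f$ within $O(\varepsilon\ell)$ and $\nabla f$ within $O(\varepsilon)$.

By (1), the values $f(y_j)$ with $\varepsilon/2<s_j\le\varepsilon$ therefore lie in $O(\ell^{-m})$ intervals of length $O(\varepsilon\ell)$. Also by (1), any two of these values differ by at least $\varepsilon^2/(4C)$. Their number is thus

$$O(\ell^{1-m}/\varepsilon)=O\big(\varepsilon^{-1-(m-1)/(r-1)}\big).$$

Summing over $\varepsilon=2^{-1},2^{-2},\dots$ proves the claim. □

## 4. Counter examples

Throughout this section, $m\ge4$ and $d=\lfloor(m-1)/3\rfloor$. Estimates are standard, and we omit their common positive factor. A kernel is specified through its derivative, by $k(t)=-\int_t^\infty k'$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to 1 exactly on $[-1,1]$.

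We first build an estimate whose maximum is attained on a whole box. A small change of the kernel then raises a narrow winding ridge in this box.

### 4.1. An estimate with a flat top

For a sample $x_i$, put

$$D_i=\|x_i\|^2,\qquad u_i(x)=\|x-x_i\|^2-D_i=\|x\|^2-2x_i^Tx .$$

We choose the samples in three groups. Generic choices make all the $D_i$ positive and distinct.

1. For $i\le m$, take $x_i$ on the $i$th coordinate axis. Add the midpoint of each pair of these points. The function belonging to $(x_i+x_{i'})/2$ is $(u_i+u_{i'})/2$.
2. Add points until no nonzero polynomial of degree at most 8 vanishes on the samples.
3. For each sample chosen so far, list the $2^m$ sign changes of its direction, with multiplicity, and group them in opposite pairs. Put one sample on each listed ray, the given sample serving for the first. In every pair, let the reciprocals of the two norms add up to the same large number.

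By the third step, $\sum_i x_i/\|x_i\|=0$ and $\sum_i x_ix_i^T/\|x_i\|^3$ is diagonal. Hence $\sum_i\|x-x_i\|$ has zero gradient and a diagonal positive definite Hessian at the origin.

Near the origin, $u=(u_1,\dots,u_m)$ is a coordinate system, with diagonal Jacobian at $0$. Rename its components, in order, as

$$u=(\zeta_0,\dots,\zeta_d;\ \xi_1,\dots,\xi_d;\ \eta_1,\dots,\eta_d;\ u_*),$$

where $u_*$ collects the remaining coordinates, if any. Define

$$P(u)=\frac12\sum_{l=1}^d\big[\xi_l^2+\eta_l^2+(\eta_l-\xi_l\zeta_l)^2\big]+\frac12\|u_*\|^2 .$$

For $\delta>0$, define $\omega$ by $\omega''(t)=2\chi(t/\delta)$ and $\omega(0)=\omega'(0)=0$. Put $\Omega(t)=t^2-\omega(t)$. Both functions are even and convex, $|\omega'|\le4\delta$, and $\Omega$ vanishes exactly on $[-\delta,\delta]$.

Fix $\delta_0>0$ so that the intervals $I_i=[D_i-2\delta_0,D_i+2\delta_0]$ are disjoint subsets of $(0,\infty)$.

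**Lemma 1.** For small $\delta$, there is a convex kernel $k_1\in C^\infty$, with $k_1''>0$ on every $I_i$, whose estimate $f_1$ has these properties.

(a) Its critical set is the box $Z=\{|\zeta_l|\le\delta\text{ for all }l,\ \xi=\eta=0,\ u_*=0\}$ near the origin.

(b) There are constants $\kappa,\lambda_i>0$ and an open neighborhood $U$ of $Z$, of diameter $O(\delta)$, such that on $\overline U$

$$f_1=\text{const}-\kappa E_1,\qquad E_1=P+\sum_{l=0}^d\lambda_{l+1}\Omega(\zeta_l).$$

(c) Every mean shift sequence of $f_1$ converges.

**Proof.** Choose $a>0$ with $a^2$ below all the $I_i$. Let $\varrho$ be smooth and even, with $\varrho''$ strictly decreasing on $[0,a]$ and $\varrho'=1$ on $[a,\infty)$. Put

$$-k_0'(t)=\frac{\varrho'(\sqrt t)}{2\sqrt t}$$

on an interval $[0,t_0]$ that contains the $I_i$ and the squared diameter of the sample set. This function is smooth, positive and strictly decreasing. Extend it with the same properties and exponential decay.

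On the convex hull of the samples, the estimate is $f_0=\text{const}-\sum_i\varrho(\|x-x_i\|)$. It is concave there and has a nondegenerate maximum at $0$. So $\|\nabla f_0(x)\|\ge\|x\|/C$ on the hull.

The Hessians of $f_0$ and $P$ at $0$ are diagonal. Thus, for a small $\kappa>0$, there are $\lambda_i>0$ such that

$$f_0(0)-\kappa\Big(P+\sum_{i\le m}\lambda_iu_i^2\Big)-f_0(x)=O(\|x\|^3). \tag{2}$$

We claim that near $0$ the left side equals $\sum_{i\le n}R_i(u_i)$, for smooth functions $R_i(t)=O(t^3)$. Replace each term $k_0(D_i+u_i)$ of $f_0$ by its quadratic Taylor polynomial in $u_i$. The errors have the required form. What is left of (2) is a polynomial in $x$ whose monomials have degrees between 3 and 8.

A monomial of degree $e$ is a multiple of a top-degree coefficient of the polynomial $b\mapsto(\|x\|^2-2b^Tx)^e$. By the choice of the second group of samples, that coefficient is a fixed linear combination of the values at $b=x_i$. These values are the $u_i^e$, which proves the claim.

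Let $k_1'=k_0'$ outside the $I_i$. On $I_i$, put

$$k_1'(D_i+t)=k_0'(D_i+t)+\chi(t/\delta^{2/3})R_i'(t)+\kappa\lambda_i\,\chi(t/\delta_0)\,\omega'(t),$$

with $\lambda_i=0$ for $i>m$. Then $k_1'-k_0'=O(\delta)$, and $k_1''\ge k_0''-O(\delta^{2/3})>0$ on $I_i$. So $k_1$ is a convex kernel, and every critical point of $f_1$ satisfies $\|x\|\le C\delta$.

Enlarge $C$ so that the interior of this ball contains $Z$. For small $\delta$ the cutoffs equal 1 on the ball, and there

$$f_1=\text{const}-\kappa\Big(P+\sum_{i\le m}\lambda_i\Omega(u_i)\Big).$$

Write $v=(\xi,\eta,u_*)$. We have $v^T\partial_vP=2P\ge\|v\|^2$ and $t\Omega'(t)\ge0$. So a critical point has $v=0$, and then $\Omega'(\zeta_l)=0$ for all $l$. This gives (a). Taking $U$ inside $\{\|v\|<\delta\}$ gives (b).

For (c) we use the Łojasiewicz–Kurdyka length argument [7,13]. By (1), $\nabla f_1(y_j)\to0$, so the sequence eventually stays in $U$. Since $\partial P/\partial\zeta_l=O(\|v\|^2)$, on $U$ we have

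$$\|v\|+\sum_l|\Omega'(\zeta_l)|\le C\|\nabla E_1\|.$$

For a suitable $C_1$, at each point either $E_1\le C_1\|v\|^2$ or $E_1\le C_1\Omega(\zeta_l)$ for some $l$. Let $\Omega^{-1}$ be the inverse of $\Omega|_{[\delta,\infty)}$. The concave increasing function $\vartheta(t)=\sqrt t+\Omega^{-1}(t/C_1)$ then satisfies $\vartheta'(E_1)\|\nabla E_1\|\ge1/C$ wherever $E_1>0$. By (1),

$$\vartheta(E_1(y_j))-\vartheta(E_1(y_{j+1}))\ge s_j/C .$$

This also holds if $E_1(y_j)=0$, since then $s_j=0$. Hence $\sum s_j<\infty$. □

We now fix $\delta$ so small that $|u_i|<\min\{1/8,\delta_0/2\}$ on $\overline U$ for all $i$.

### 4.2. The perturbed kernel

A relation $v=F(z)$ can be penalized using only functions of $v$, of $z$ and of $z+v$. The device is the equality case of Young's inequality. Let $F\in C^1(\mathbb R)$ satisfy $F(0)=0$ and $|F'|\le1/2$. Let $\Theta$ be the inverse of $t\mapsto t+F(t)$, and put

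$$G_F(z,v)=\frac{v^2}2+\int_0^zF(t)\,dt-\int_0^{z+v}F(\Theta(t))\,dt .$$

Differentiation gives $\partial_vG_F=\Theta(z+v)-z$. Since $2/3\le\Theta'\le2$,

$$\partial_vG_F=\lambda\,(v-F(z))\ \text{ for some }\lambda\in[\tfrac23,2],\qquad \partial_zG_F=F(z)-F(z+\partial_vG_F). \tag{3}$$

Both derivatives vanish on the graph of $F$, and $G_F(0,0)=0$. Therefore

$$\tfrac13(v-F(z))^2\le G_F(z,v)\le(v-F(z))^2. \tag{4}$$

Let $\beta\ge1$, and put

$$h(z)=z\,(2+\sin|z|^{-\beta}),\qquad h(0)=0.$$

Let $\sigma$ be an even function near $0$, positive and increasing for $z>0$. Assume that $\sigma$ and $\sigma h$ are $C^{r-1}$, and that as $z\downarrow0$

$$\sigma(z)\le z^{\beta+1},\qquad \frac{z\sigma'(z)}{\sigma(z)}=o\Big(\log\frac1z\Big). \tag{5}$$

We choose $\beta$ and $\sigma$ in Section 4.6. Put $\varphi(z)=z^2\sigma(z)^2$ and $N=d+3$.

The remaining parameters are chosen in this order: shifts $c_0,\dots,c_d\in(-\delta,\delta)$, a small $\rho_0>0$, and a small $\tau\ge0$. Write $z_l=\zeta_l-c_l$, and define

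$$S(z)=\chi(z/\rho_0)\sigma(z),\qquad F_l(z)=S(z)\,(h(z)+c_l).$$

Let $\nu\ge0$ be smooth, and positive exactly for $6\rho_0<|z|<\delta_0$. Define $\psi_l$ by $\psi_l(0)=0$ and

$$\psi_l'(z)=\operatorname{sgn}(z)\Big[\chi\Big(\frac z{6\rho_0}\Big)\varphi(z)^{N^l}+\tau\nu(z)\Big]+\lambda_{l+1}\Omega'(z+c_l).$$

For small $\rho_0$, we have $|\psi_l'(z)|=\varphi(z)^{N^l}$ when $|z|\le6\rho_0$. If $\tau>0$, then $\psi_l'(z_l)$ has the same sign as $z_l$ throughout $U$.

With $b_l=\eta_l-\xi_l\zeta_l$, put

$$W=\sum_{l=1}^d\Big[G_S(z_{l-1},\xi_l)+G_{F_l}(z_{l-1},\eta_l)+\frac{b_l^2}2\Big]+\frac{\|u_*\|^2}2,\qquad E=W+\sum_{l=0}^d\psi_l(z_l).$$

All the terms are nonnegative.

The difference $E-E_1$ is a finite sum of one-variable functions $\Phi$, evaluated at $z_l$, $z_{l-1}+\xi_l$ or $z_{l-1}+\eta_l$. Each argument has the form $a\,(\|x-x_i\|^2-t_\Phi)$. Here $x_i$ belongs to the first group of samples, $a\in\{1,2\}$, and $t_\Phi=D_i+c/a$ for one of the shifts $c$.

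Define $k'$ by adding to $k_1'(t)$ the term

$$-\kappa a\,\Phi'\big(a(t-t_\Phi)\big)$$

for each $\Phi$. This term is $C^{r-1}$ and is supported in $I_i$. When $\tau=0$, it is supported within $12\rho_0$ of $t_\Phi$.

By (5), the $C^1$ norms of $S$, of $F_l$ and of the added terms tend to zero when $\rho_0$, and then $\tau$, are taken small. So (3) and (4) apply, and $k$ is a convex kernel of class $C^r$. The $I_i$ are disjoint, so its estimate satisfies

$$f=\text{const}-\kappa E\quad\text{on }\overline U .$$

The constants in (1), for iterates in $U$, can be taken independent of $\rho_0$ and $\tau$.

Let $A_l$ and $B_l$ be the derivatives of $G_S(z_{l-1},\xi_l)$ and $G_{F_l}(z_{l-1},\eta_l)$ in their second arguments. Let $T_l$ be the sum of their derivatives in the first argument. With the conventions $T_{d+1}=0$ and $\xi_0b_0=0$,

$$\frac{\partial E}{\partial\xi_l}=A_l-\zeta_lb_l,\qquad \frac{\partial E}{\partial\eta_l}=B_l+b_l,\qquad \frac{\partial E}{\partial z_l}=\psi_l'(z_l)-\xi_lb_l+T_{l+1}. \tag{6}$$

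We also use the identity

$$b_l=S\,(h-z_l)+(\eta_l-F_l)-\zeta_l(\xi_l-S), \tag{7}$$

in which $S$, $h$ and $F_l$ are evaluated at $z_{l-1}$.

### 4.3. Uniqueness of the critical point

**Lemma 2.** For small $\rho_0$ and then small $\tau>0$, the estimate $f$ has exactly one critical point. It lies in $U$ and has $z_0=0$.

**Proof.** On the convex hull of the samples outside $U$, $\|\nabla f_1\|$ is bounded away from zero. Hence all critical points of $f$ lie in $U$. Consider one of them. We prove by downward induction on $l$ that

$$|T_{l+1}|\le\tfrac12|\psi_l'(z_l)|,\qquad 0\le l\le d. \tag{8}$$

This is clear for $l=d$. Assume it for some $l\ge1$, and evaluate $S$ and $h$ at $z_{l-1}$. By (6), $A_l=\zeta_lb_l$ and $B_l=-b_l$. By (3) and (7), there are $\lambda,\lambda'\in[2/3,2]$ with

$$\Big(1+\frac1{\lambda'}+\frac{\zeta_l^2}\lambda\Big)b_l=S\,(h-z_l). \tag{9}$$

Also, (3) gives $|T_l|\le(|A_l|+|B_l|)/2\le|b_l|$.

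If $S=0$, then $b_l=0$ and $T_l=0$, as required.

Otherwise $0<|z_{l-1}|<2\rho_0$ and $|h-z_l|\le1/2$. Thus $|b_l|\le S/2$ and

$$\xi_l=S+\zeta_lb_l/\lambda\ge S/2\ge|b_l| .$$

By (6) and (8), $\xi_lb_l=\psi_l'(z_l)+T_{l+1}$ has the sign of $z_l$. By (9), it also has the sign of $h-z_l$. So $z_l$ lies between $0$ and $h$, and $|z_l|\le3|z_{l-1}|<6\rho_0$. Consequently,

$$T_l^2\le b_l^2\le|\xi_lb_l|\le2\,\varphi(3z_{l-1})^{N^l}\le\tfrac14\,\varphi(z_{l-1})^{2N^{l-1}} .$$

The last inequality holds for small $\rho_0$, because $N\ge4$ and (5) gives $\varphi(3z)\le\varphi(z)^{1-o(1)}$. This proves (8).

Now $\psi_0'(z_0)+T_1=0$ and (8) force $z_0=0$. If $z_{l-1}=0$, then $S=F_l=0$ there. Eqs. (9) and (3) give $b_l=\xi_l=\eta_l=0$, and then (6) and (8) give $z_l=0$. Finally, $u_*=0$. So there is at most one critical point, and the maximum of $f$ is one. □

### 4.4. Motion along the ridge

For a small scale $\rho$, put

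$$M=\rho^{-\beta},\qquad e(\rho)=\rho^{5/2}\sigma(\rho)^2 .$$

In this subsection, $\sigma$ and $\varphi$ without an argument are evaluated at $\rho$. We write $X\lesssim Y$ if $X\le\rho^{-o(1)}Y$ as $\rho\to0$, uniformly in the point and in the parameters $\rho_0,\tau$.

By (5), if $|z|/\rho$ stays between two positive constants, then

$$\sigma\lesssim\sigma(z)\lesssim\sigma,\qquad|\sigma'(z)|\lesssim\sigma/\rho .$$

Put $\rho_1=4^{-d-1}\rho_0$. For $\rho\le\rho_1$, define

$$V_\rho=\{x\in U:\ \rho/3\le|z_0|\le2\rho,\ E\le e(\rho)\}.$$

**Lemma 3.** Let $\rho_0$ be small and $\rho\le\rho_1$.

(a) A path in $V_\rho$ along which $z_0$ changes by at least $\rho/4$ has length $\gtrsim\rho M^d$.

(b) On $V_\rho$, we have $\|\nabla E\|\gtrsim\varphi M^{-d}$ and $\|\nabla E\|\gtrsim\sigma M^{1-d}\sqrt W$.

**Proof.** By (4), the quantities $\xi_l-S(z_{l-1})$, $\eta_l-F_l(z_{l-1})$ and $b_l$ are $O(\rho^{5/4}\sigma)$ on $V_\rho$. Since $|z|\le|h(z)|\le3|z|$, identity (7) and induction on $l$ give

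$$|z_l-h(z_{l-1})|\lesssim\rho^{5/4},\qquad \frac\rho4\le|z_l|\le2\cdot4^l\rho\le\frac{\rho_0}2,\qquad \xi_l\gtrsim\sigma. \tag{10}$$

(a) Suppose that $z_{l-1}$ changes by at least $\rho/4$ on a subpath. In the range (10), consecutive points with $\sin|z|^{-\beta}=\pm1$ are $O(\rho^{\beta+1})$ apart. So $z_{l-1}$ passes in order through at least $M/C$ of them.

Between two consecutive such points, $h$ changes by at least $\rho/2-o(\rho)$. By (10), $z_l$ changes by at least $\rho/4$. By induction, there are at least $(M/C)^d$ nonoverlapping subpaths on each of which $z_d$ changes by at least $\rho/4$. This proves (a).

(b) Put $\Delta=\|\nabla E\|+\varphi^N$. For $l\ge1$, we have $|\psi_l'(z_l)|\lesssim\varphi^N$. Hence (6) and (10) give

$$|A_l|+|B_l|+|b_l|\lesssim(\Delta+|T_{l+1}|)/\sigma .$$

Both $A_l$ and $B_l$ are $o(\rho)$. Within that distance of $z_{l-1}$, we have $|S'|+|F_l'|\lesssim\sigma M$. So (3) gives

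$$|T_l|\lesssim M(\Delta+|T_{l+1}|).$$

Starting from $T_{d+1}=0$, and using (3) and (4) once more, we obtain

$$|T_1|\lesssim M^d\Delta,\qquad\sqrt W\lesssim M^{d-1}\Delta/\sigma .$$

The equation for $z_0$ in (6) now yields $\varphi\lesssim M^d\Delta$. Since $\varphi\le1/M$, we have $M^d\varphi^N\le\varphi^3$, which is negligible beside $\varphi$. Thus $\|\nabla E\|\gtrsim\varphi M^{-d}$ and $\Delta\lesssim\|\nabla E\|$. Both claims follow. □

**Lemma 4.** Let $\rho_0$ and then $\tau>0$ be small. Suppose that some iterate satisfies

$$y_J\in U,\qquad|z_0(y_J)|>\rho_1,\qquad E(y_J)<e(\rho_1). \tag{11}$$

Then each large $j$ has a scale $\rho=\rho(j)$, tending to zero as $j\to\infty$, such that

$$s_j\ge\rho^{\,2+\beta d+o(1)}\sigma(\rho)^2,\qquad j\ge\rho^{-1/2-2\beta d+o(1)}\sigma(\rho)^{-2}. \tag{12}$$

**Proof.** On $\partial U$, the function $E_1$ is bounded away from zero, so $E>e(\rho_1)$ there. By Remark 1, the polygon through $y_J,y_{J+1},\dots$ stays in $U$. Write $E_j=E(y_j)$ for the rest of this proof. For $j\ge J$, we have $E\le E_j$ on the part of the polygon after $y_j$.

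By Lemma 2 and Theorem 2 of Ref. [4], $z_0(y_j)\to0$. Put $\rho_i=2^{1-i}\rho_1$ for $i\ge1$. Let $j_i+1$ be the first index after $J$ with $|z_0|<\rho_i$. We claim that

$$E_{j_i}\le e(\rho_i)\quad\text{for all } i\ge1. \tag{13}$$

This holds for $i=1$. Assume it for $i$, and put $\rho=\rho_i$. By (1), all steps from $j_i$ on are $O(\sqrt{e(\rho)})=o(\rho)$.

Let $j'$ be the last index in $[j_i,j_{i+1}]$ with $|z_0|\ge\rho$. The polygon from $y_{j'}$ to $y_{j_{i+1}}$ lies in $V_\rho$ and ends with $|z_0|\le2\rho/3$. Lemma 3(a) gives

$$\sum_{j'\le j<j_{i+1}}s_j\gtrsim\rho M^d. \tag{14}$$

Suppose that $W(y_j)\ge E_j/2$ at every index in this sum. Then (1) and Lemma 3(b) give

$$\sqrt{E_j}-\sqrt{E_{j+1}}\ge\frac{s_j^2}{C\sqrt{E_j}}\gtrsim\sigma M^{1-d}s_j .$$

Summing and using (14), we get $\rho^{5/4}\sigma\gtrsim\rho M\sigma$. This is false for small $\rho$.

So at one of these indices,

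$$E_j\le2\sum_l\psi_l(z_l)\lesssim\rho^3\sigma^2 .$$

For small $\rho$, this implies $E_j\le e(\rho/2)$. Since $E_j$ is nonincreasing in $j$, (13) follows.

By (1) and (13), the squares of the steps in (14) sum to $O(e(\rho))$. The Cauchy–Schwarz inequality then gives

$$j_{i+1}\gtrsim\frac{(\rho M^d)^2}{e(\rho)}=\rho^{-1/2-2\beta d}\sigma^{-2}.$$

For $j_i<j\le j_{i+1}$, put $\rho(j)=\rho_i$. The last estimate, applied with $i-1$ in place of $i$, is the second inequality of (12).

For the first, let $\rho'=\max\{\rho_i,|z_0(y_j)|\}$, which tends to zero as $j\to\infty$. Then $y_j\in V_{\rho'}$ for large $j$. Apply (1) and Lemma 3(b) at the scale $\rho'$, and use $\rho'\ge\rho_i$. □

### 4.5. The starting points

**Lemma 5.** Given $\mu$ and $\theta$, the parameters can be chosen so that Lemmas 2 and 4 apply and the set

$$O=\{y_1:\ \text{(11) holds for some }J\}$$

is open, contains all samples, and satisfies $\mu(O)>1-\theta$.

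**Proof.** Replace $\mu$ by its average with the empirical measure of the samples, and $\theta$ by $\min\{\theta,1/n\}/2$. The measure bound then implies that $O$ contains the samples. The set $O$ is open because the mean shift map is continuous.

Run the mean shift of $f_1$ from $y_1$, and let $y_\infty\in Z$ be its limit, which exists by Lemma 1. The set

$$\mathcal D(y_1)=\{\|y_j-x_i\|^2:\ 1\le i\le n,\ 1\le j\le\infty\}$$

is compact. When $y_1$ has law $\mu$, each of these countably many random variables has at most countably many atoms. Choose the shifts $c_l$ so that no $t_\Phi$ is such an atom.

For $\mu$-almost every $y_1$, the set $\mathcal D(y_1)$ is then at positive distance from all the $t_\Phi$. Choose $\rho_0$ so small that this distance exceeds $12\rho_0$ on a set $Y$ with $\mu(Y)>1-\theta$.

Take $y_1\in Y$ and, for the moment, $\tau=0$. Then $k'=k_1'$ on $\mathcal D(y_1)$, so the two kernels generate the same sequence. At its limit, $|z_l|>12\rho_0$ for every $l$. Hence $W(y_\infty)=0$, and for small $\rho_0$

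$$E(y_\infty)\le12(d+1)\rho_0\,\varphi(12\rho_0)<e(\rho_1).$$

So (11) holds at some finite $J$.

The conditions in (11) are open, and both $y_J$ and $E$ depend continuously on $\tau$. Thus every $y_1\in Y$ belongs to $O$ for all sufficiently small $\tau>0$. By Fatou's lemma, $\mu(O)>1-\theta$ for some arbitrarily small $\tau>0$. □

### 4.6. Choice of the smoothness

Lemmas 2 and 5 give conditions 1 and 2 of Definition 2. It remains to choose $\beta$ and $\sigma$ so that (12) gives condition 3.

**Proof of Theorem 2.** Take $\sigma(z)=|z|^q$ with $q=(r-1)(\beta+1)$. Then (5) holds. For $i\le r-1$, the $i$th derivatives of $\sigma$ and $\sigma h$ are $O(|z|^{q-i})$ and $O(|z|^{q+1-i(\beta+1)})$. They tend to zero with $z$, so both functions are $C^{r-1}$.

Eliminating $\rho$ from (12) gives

$$s_j\ge j^{-\alpha_\beta-o(1)},\qquad\alpha_\beta=\frac{2q+2+\beta d}{2q+\frac12+2\beta d}.$$

As $\beta\to\infty$, $\alpha_\beta$ tends to $(d+2r-2)/(2d+2r-2)$. Choose $\beta$ with $\alpha_\beta<\alpha$. □

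**Proof of Theorem 3.** Necessity follows from Theorem 1 by letting $r\to\infty$.

Conversely, monotonicity and summability give $\varepsilon_j=O(j^{-1/p})$ for every $p>1$. Therefore

$$\Lambda(t)=\max\Big\{1,\ \max_{j\le t}j\varepsilon_j\Big\}=t^{o(1)}\qquad(t\to\infty).$$

Choose a smooth function $Q$ such that:

- $Q'(t)\to\infty$ and $Q'(t)=o(t)$;
- each derivative of order at least 2 is bounded;
- $\log\Lambda(\exp(6Q(t)))\le t$ for large $t$.

The last inequality eventually holds for every increasing linear function in place of $Q$. So it suffices to take for $Q'$ a mollified step function with sufficiently sparse unit jumps.

Put $\beta=3$ and $\sigma(z)=\exp(-Q(\log(1/|z|)))$, with $\sigma(0)=0$. This function vanishes faster than every power of $|z|$. Each derivative of $\sigma$ or $\sigma h$ is bounded by $\sigma$ times a negative power of $|z|$. Hence both functions are $C^\infty$. Moreover, (5) holds, and $\Lambda(\sigma(\rho)^{-6})\le1/\rho$ for small $\rho$.

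Let $j$ be large and $\rho=\rho(j)$. The first inequality of (12), and the product of the two, give

$$s_j\ge\sigma(\rho)^3,\qquad j\,s_j\ge\rho^{\,3/2-3d+o(1)}\ge1/\rho .$$

If $j\le\sigma(\rho)^{-6}$, then $j\varepsilon_j\le1/\rho\le js_j$. Otherwise, $\varepsilon_j\le j^{-1/2}<\sigma(\rho)^3\le s_j$. In both cases $s_j\ge\varepsilon_j$. □

## 5. Conclusion and discussions

The convergence theorem of Ref. [4] cannot be strengthened to finite length. This is so already in $\mathbb R^4$, with equal weights, a common bandwidth, a $C^\infty$ kernel and a single critical point. Over all dimensions, the best summability exponent is 2 for every finite smoothness class. For $C^\infty$ kernels, every exponent above 1 is valid, and 1 is not. In the examples, the slow decay occurs from every sample and from all starting points outside a set of prescribed small probability.

The kernels are built for the purpose and the bounds are asymptotic. They do not describe the Gaussian or biweight kernels, for which the standard mean shift has finite length [6].

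Three problems are left open. Our examples need $m\ge4$, so they say nothing about dimensions 2 and 3. For fixed $m$ and $r$, we determine $p^*(m,r)-1$ only up to an absolute factor. Finally, the dimension in Theorem 2 grows as $\alpha\downarrow1/2$, and we do not know whether a single example can have $\sum s_j^p=\infty$ for every $p<2$.
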